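# Any parameter can be the only fast one in the asynchronous Zermelo-type iterations for the Bradley–Terry model

Claude

*Autonomous unpublished manuscript*

## Abstract

Newman's $\alpha$-scheme is a family of fixed-point iterations for fitting the Bradley–Terry (BT) model, with Zermelo's algorithm at $\alpha=1$. Han, Lu and Xu proved that its local convergence factor under asynchronous updates increases with $\alpha$ for population outcomes on consistently ordered bipartite graphs. They left general graphs open. We show that no quantitative form of this monotonicity holds uniformly over general graphs, even when all strengths are equal. For every $\alpha_*\ge0$ and $\varepsilon>0$ we construct a comparison graph whose asynchronous factor is below $\alpha_*/(1+\alpha_*)+\varepsilon$ at $\alpha_*$, and above $1-\varepsilon$ at every $\alpha$ with $|\alpha-\alpha_*|\ge\varepsilon$. The constant $\alpha_*/(1+\alpha_*)$ is optimal. Thus Zermelo's algorithm can have an asymptotic rate arbitrarily many times that of the choice $\alpha=0$. Exchanging two consecutive updates destroys the fast convergence. A similar separation holds on unweighted bipartite graphs, so it is enough to drop the ordering assumption. The proof moves eigenvalues of the Jacobian by attaching long paths of arbitrarily small weight.

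## 1 Introduction

In the BT model, each of $n$ objects has a strength $\pi_i>0$, and $i$ beats $j$ with probability $\pi_i/(\pi_i+\pi_j)$. Let $w_{ij}$ count the wins of $i$ over $j$, and put $m_{ij}=w_{ij}+w_{ji}$. To compute the maximum likelihood estimator, Newman [8] proposed the updates

$$
\pi_i\leftarrow\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\qquad \alpha\ge0 .
\tag{1.1}
$$

The case $\alpha=1$ is Zermelo's algorithm [14]. The updates may be applied all at once (*synchronously*) or one at a time in a fixed order (*asynchronously*). In Newman's asynchronous experiments, convergence slowed steadily as $\alpha$ grew.

Han, Lu and Xu [2] analyzed the local convergence factors $\bar\rho_{\rm sync}(\alpha)$ and $\bar\rho_{\rm async}(\alpha)$ for the expected, or *population*, outcomes of the model. They proved that $\bar\rho_{\rm async}$ is increasing when the comparison graph is bipartite and one side is updated before the other [2, Theorem 4.3]. They observed numerically that a random ordering can break monotonicity, although $\alpha=0$ remained about seven times faster than $\alpha=1$ in that example. They list more general graphs and the effect of the ordering as open problems.

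Classical theory suggests that little should be lost on general graphs. With equal strengths, the linearized asynchronous scheme is successive over-relaxation (SOR) for a graph Laplacian, with parameter $1/(1+\alpha)$. For a *nonsingular* irreducible Stieltjes matrix, under-relaxation always slows SOR down. Moreover, if the Jacobi factor is $\mu$, the Gauss–Seidel factor lies between $\mu^2$ and $\mu/(2-\mu)$ in every ordering [11, 12]. One might therefore expect $\alpha=0$ to be optimal up to a constant factor in the rate, and the ordering to matter only up to a constant factor. This paper shows that both expectations are false.

**Contributions.** Fix $\alpha_*\ge0$ and $0<\varepsilon<1$. All our examples have equal strengths and integer outcomes that coincide with their expectations.

1. *Dependence on the parameter.* There is a graph with
$$
\bar\rho_{\rm async}(\alpha_*)<\frac{\alpha_*}{1+\alpha_*}+\varepsilon,\qquad \bar\rho_{\rm async}(\alpha)>1-\varepsilon\quad\text{whenever }|\alpha-\alpha_*|\ge\varepsilon ,
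$$
and the first constant cannot be lowered (Theorem 4.2 and Remark 4.3). For $\alpha_*=1$, Zermelo's algorithm has factor below $\frac12+\varepsilon$, while the choice $\alpha=0$ has factor above $1-\varepsilon$.

2. *Dependence on the ordering and the data.* On the same graph, the factor at $\alpha_*$ rises above $1-\varepsilon$ if two consecutive updates are exchanged. It also does so if one comparison count is increased by a relative amount less than $\varepsilon$. For $\alpha_*=0$, this gives a graph Laplacian whose Gauss–Seidel factor is below $\varepsilon$ in one ordering and above $1-\varepsilon$ in another.

3. *Bipartite graphs.* The first result holds with the constant $(4\alpha_*+1)/(4\alpha_*+3)$ on a bipartite graph in which every compared pair meets exactly twice (Theorem 5.3). This example satisfies every hypothesis of [2, Theorem 4.3] except consistent ordering.

The examples concern the asymptotic factor studied in [2]. Our proof gives no bound on their size, and they do not conflict with the reported behavior on real data.

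Related phenomena are known for less constrained matrices. The ordering affects Gauss–Seidel for general Markov chains [1]. Nearly Hermitian matrices can have spectra far from those of their Hermitian parts [3, 5]. Mehta and Schulman [7] constructed poorly expanding doubly stochastic matrices whose nontrivial eigenvalues all vanish. Here the weights must be symmetric and nonnegative, so the update order is the only source of asymmetry.

The proof borrows three ideas: the exponential growth of resolvents of nonsymmetric Toeplitz matrices [10], the interpolation by zero-free functions used in feedback stabilization [13], and multipliers that make coefficients positive, as in Poincaré [9].

**Organization.** Section 2 collects the matrix representations and two elementary lemmas. Section 3 shows how light paths relocate eigenvalues. Section 4 proves the main theorem. Section 5 treats unweighted and bipartite graphs, and Section 6 concludes.

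**Notation.** We write $A_{\mathsf L}$ and $A_{\mathsf U}$ for the strictly lower and strictly upper triangular parts of $A$, and $\operatorname{adj}A$ for its adjugate. The $i$th coordinate vector is $e_i$, and $\mathbf 1$ is the all-ones vector. Inequalities involving vectors are entrywise, and $\mathrm i=\sqrt{-1}$.

## 2 Preliminaries

### 2.1 Population model with equal strengths

A *graph* is a connected weighted graph on $\{1,\dots,n\}$ with $n\ge2$. It is given by a symmetric nonnegative matrix $M=(m_{ij})$ with zero diagonal, and its vertices are updated in increasing order. Put $D=\operatorname{diag}(M\mathbf 1)$ and $H=D-M$.

With equal strengths, the population outcomes are $\bar w_{ij}=m_{ij}/2$. If the $m_{ij}$ are even integers, these are also possible observed outcomes. The synchronous Jacobian at the solution is $I-D^{-1}H/(1+\alpha)$, and $\bar\rho_{\rm sync}(\alpha)$ is at least its second largest eigenvalue [2, Theorem 3.1]. The asynchronous Jacobian is

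$$
J_\alpha=\big((1+\alpha)D-M_{\mathsf L}\big)^{-1}(\alpha D+M_{\mathsf U}).
$$

By [2, Lemma 4.2 and Theorem 4.2], its eigenvalue $1$ is algebraically simple and the other eigenvalues lie in the open unit disc. We call these *nontrivial*. Their largest modulus is $\bar\rho_{\rm async}(\alpha)$.

The eigenvalues of $J_\alpha$, with multiplicities, are the zeros of $\det L_\alpha$, where

$$
L_\alpha(\lambda)=\sigma D-\lambda M_{\mathsf L}-M_{\mathsf U},\qquad \sigma=(1+\alpha)\lambda-\alpha .
\tag{2.1}
$$

Since $\det J_\alpha=(\alpha/(1+\alpha))^n$, Kahan's determinant argument [4] gives

$$
\bar\rho_{\rm async}(\alpha)\ge\Big(\frac{\alpha}{1+\alpha}\Big)^{n/(n-1)}\ge1-\frac{2}{1+\alpha}.
\tag{2.2}
$$

### 2.2 Locating and preserving eigenvalues

For $|\lambda|<1$ define

$$
g_\alpha(\lambda)=\frac{|\sigma-\lambda\bar\sigma|}{1-|\lambda|^2}.
$$

Let $G_\alpha(M)$ be the maximum of $g_\alpha$ over the nontrivial eigenvalues of $J_\alpha$. The construction will drive this quantity to zero. The next lemma is a form of the Schur–Cohn test.

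**Lemma 2.1.** *Let $\tau>2$ and $|\lambda|<1$, and let $X_1,X_2$ be the roots of*

$$
X^2-\tau\sigma X+\lambda=0 .
\tag{2.3}
$$

*(a) If $g_\alpha(\lambda)<1/\tau$, then $|X_1|,|X_2|<1$. In particular, $|\lambda-\frac{\alpha}{1+\alpha}|<2/\tau$.*

*(b) If $|X_1|,|X_2|\le1/r$ with $r\ge1$, then $\tau g_\alpha(\lambda)\le 2r/(1+r^2)$.*

*Proof.* (a) Replace $\tau$ by $\tau'\in[0,\tau]$. For $\tau'=0$ both roots are in the open unit disc. A root $X$ on the unit circle would give $\tau'\sigma=X+\lambda\bar X$, and hence $\tau' g_\alpha(\lambda)=1$, which is impossible. So the roots stay in the open disc. The last claim follows from $\tau\sigma=X_1+X_2$.

(b) Using also $\lambda=X_1X_2$, we obtain

$$
\tau g_\alpha(\lambda)=\frac{|X_1(1-|X_2|^2)+X_2(1-|X_1|^2)|}{1-|X_1X_2|^2}\le\frac{|X_1|+|X_2|}{1+|X_1||X_2|}.
$$

The right side is nondecreasing in each $|X_j|\in[0,1]$. ∎

**Lemma 2.2.** *Let $\mathcal I\subset\mathbb R$ be compact and let $U$ be relatively open in $\mathcal I\times\mathbb C$. Let $f_j\to f$ locally uniformly on $U$, where all functions are continuous and are analytic in the second variable. Suppose $f(\beta,\cdot)$ has an isolated zero for every $\beta\in\mathcal I$. Then, for all large $j$, the function $f_j(\beta,\cdot)$ has a zero for every $\beta\in\mathcal I$.*

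*Proof.* Rouché's theorem on a small disc around a zero of $f(\beta,\cdot)$ gives the claim for all parameters near $\beta$. Finitely many such neighborhoods cover $\mathcal I$. ∎

## 3 Relocation of eigenvalues by light paths

### 3.1 Matrix representation of an attached path

Fix $\alpha\ge0$ and $\tau>2$, and define

$$
v=v(u)=\frac{1+\tau\alpha u}{\tau(1+\alpha)-u}.
$$

For $0<|u|<2$, the number $1/u$ solves (2.3) if and only if $\lambda=v(u)/u$. In that case $u\sigma=(1+uv)/\tau$. We therefore work with

$$
N(u)=uL_\alpha(v/u)=\frac{1+uv}{\tau}D-vM_{\mathsf L}-uM_{\mathsf U},
\tag{3.1}
$$

which is analytic for $|u|<2$. Call a radius $R\in[1,2)$ *admissible* if

$$
\kappa:=R^2\,\frac{1+\tau\alpha R}{\tau(1+\alpha)-R}<1 .
$$

Then $|v|,|uv|,|u^2v|\le\kappa$ for $|u|\le R$. Since $\tau>2$, the radius $1$ and all radii slightly above it are admissible. An admissible radius remains admissible when $\tau$ increases.

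For a vertex $i$ and an integer $\ell\ge2$, we define the *path $(i,\ell)$ of weight $p>0$* as follows. Let $2\cosh\nu=\tau$ and

$$
\phi_k=\frac{\cosh\big(\nu(k-\frac{\ell+1}2)\big)}{\cosh\big(\nu\frac{\ell+1}2\big)},\qquad 0\le k\le\ell+1 .
$$

Thus $0<\phi_k\le 1$, $\phi_0=\phi_{\ell+1}=1$ and $\phi_{k-1}+\phi_{k+1}=\tau\phi_k$. Append $\ell$ new vertices to the update order, and join them in that order into a path from $i$ to vertex $1$. Give its successive edges the weights $p\phi_k\phi_{k+1}$, $0\le k\le\ell$. The case $i=1$ is allowed.

For a finitely supported nonnegative array $p=(p_{i\ell})$, let $M[p]$ be the graph obtained by attaching the path $(i,\ell)$ of weight $p_{i\ell}$ whenever $p_{i\ell}>0$. Write $|p|=\sum p_{i\ell}$.

**Lemma 3.1.** *Let $R$ be admissible and put $c(u)=v(1-uv)$. For $0<|u|\le R$, the number $v(u)/u$ is an eigenvalue of $J_\alpha$ for $M[p]$ if and only if*

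$$
\det\Big(N(u)+\sum_{i,\ell}p_{i\ell}B_{i\ell}(u)\Big)=0,\qquad B_{i\ell}(u)=E_{i\ell}(u)-c(u)\,u^\ell e_ie_1^\top .
\tag{3.2}
$$

*The matrices $E_{i\ell}(u)$ do not depend on $p$. They are analytic for $|u|\le R$, real for real $u$, and bounded in norm by a constant depending only on $\kappa$. This constant stays bounded when $\kappa$ stays away from $1$.*

*Proof.* Consider the matrix (3.1) of $M[p]$ and one path, of weight $p_{i\ell}$. Put $\vartheta=uv$. The $k$th new vertex has degree $p_{i\ell}\tau\phi_k^2$. The block of the new vertices is therefore $p_{i\ell}\Phi T\Phi$, where $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_\ell)$ and $T$ is tridiagonal with subdiagonal $-v$, diagonal $1+\vartheta$ and superdiagonal $-u$.

We have $\det T=T_\ell:=1+\vartheta+\dots+\vartheta^\ell\ne0$, and

$$
[T^{-1}]_{11}=[T^{-1}]_{\ell\ell}=\frac{T_{\ell-1}}{T_\ell},\qquad [T^{-1}]_{1\ell}=\frac{u^{\ell-1}}{T_\ell},\qquad [T^{-1}]_{\ell1}=\frac{v^{\ell-1}}{T_\ell}.
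$$

Both endpoints precede the new vertices, and each end edge has weight $p_{i\ell}\phi_1$. The path thus contributes $p_{i\ell}B_{i\ell}$ to the Schur complement on the old vertices, where

$$
B_{i\ell}=\Big(\frac{(1+\vartheta)\phi_1}{\tau}-\frac{\vartheta T_{\ell-1}}{T_\ell}\Big)(e_ie_i^\top+e_1e_1^\top)-\frac{uv^\ell}{T_\ell}e_1e_i^\top-\frac{vu^\ell}{T_\ell}e_ie_1^\top .
$$

Since $(1-\kappa)/2\le|T_\ell|\le1/(1-\kappa)$, all terms but the last are uniformly bounded. Finally,

$$
\frac{vu^\ell}{T_\ell}=c\,u^\ell+\frac{c\,\vartheta\,(u^2v)^\ell}{1-\vartheta^{\ell+1}},
$$

and the second summand is uniformly bounded. ∎

For $|u|\le1$, a light path has a small effect whatever its length. For $|u|>1$, its effect is amplified by $u^\ell$.

### 3.2 Clearing an annulus

The following lemma uses this amplification to remove all zeros of (3.2) from an annulus $1\le|u|\le r$. The radius $r$ does not depend on the graph, so the step can be repeated with uniform progress.

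Call a graph *observable* if no eigenvector of $J_\alpha$ has first entry zero.

**Lemma 3.2.** *Let $R$ be admissible and $1<r<R$. Suppose that $M$ is observable and $G_\alpha(M)<1/\tau$. Suppose also that some real vector $x$ with $x_1=0$ satisfies $N(u)x<0$ for all $u\in[1,R]$. Then there are finitely supported nonnegative arrays $p$, with $|p|$ arbitrarily small, such that*

$$
G_\alpha(M[p])\le\frac{2r}{1+r^2}\cdot\frac1\tau .
$$

*Proof.* We first regard the unamplified terms in (3.2) as a given error $E$, and find signed weights that produce a determinant with only one zero. We then make the weights nonnegative without changing that determinant. A fixed-point argument matches $E$ with the error that these weights create.

*Step 1: setup.* Put $f=\det N$. The matrix $N(u)$ is triangular with positive diagonal when $u=0$ or $v(u)=0$, so $f>0$ at these points. By Lemma 2.1(a), a zero of $f$ with $|u|\le1$ must correspond to $\lambda=1$. Since

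$$
\frac{v(u)}u-1=\frac{u^2-\tau u+1}{u(\tau(1+\alpha)-u)},
$$

there is exactly one such zero $u_1$. It is simple and lies in $(0,1)$. Choose radii

$$
1<s<s'<r<r_1<r_2<R
$$

so that $u_1$ is the only zero of $f$ in $|u|\le s'$, and so that $v$ vanishes on none of the circles of radii $s,s',r_2$. The function $v$ has at most one zero, which is simple and negative. Let $u_0$ be this zero if it lies in $|u|<r_2$, and let $u_0=0$ otherwise.

The row vector $y^\top=e_1^\top\operatorname{adj}N$ never vanishes in $|u|\le R$. This is clear where $N$ is invertible. Where $N$ is singular, observability implies that its kernel is spanned by a single vector with nonzero first entry. The matrix $\operatorname{adj}N$ is then nonzero, and its columns are multiples of this vector.

The entries of $y$ are real rational functions without poles in $|u|\le R$. Bézout's identity for polynomials therefore gives a real rational vector function $a$, also without poles there, such that $y^\top a=1$.

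Let $\mathcal A$ be the real Banach space of functions that are continuous on $|u|\le r_2$, analytic inside and real on the real axis, with the supremum norm. Let $\mathcal B$ be the closed ball of radius $\eta$ about $0$ in $\mathcal A^{n\times n}$. For $E\in\mathcal B$ put

$$
f_E=\det(N+E),\qquad y_E^\top=e_1^\top\operatorname{adj}(N+E),\qquad b_E=-(N+E)x .
$$

Because $x_1=0$, we have the exact identity

$$
y_E^\top b_E=0 .
\tag{3.3}
$$

For sufficiently small $\eta>0$ and $\gamma>0$, the following hold for all $E\in\mathcal B$:

- $f_E(0)>0$ and $f_E(u_0)>0$.
- $f_E$ has exactly one zero $u_E$ in $|u|\le s'$. It is simple, lies in $(0,1)$ and depends continuously on $E$.
- $|y_E^\top a-1|\le\frac12$ for $|u|\le r_2$.
- $b_E(u)\ge4\gamma\mathbf 1$ for $u\in[1,r_1]$.

*Step 2: signed weights.* On $|u|\le s'$ we can write

$$
f_E(u)=f_E(u_0)\,\frac{u-u_E}{u_0-u_E}\,\exp\big(v(u)\psi_E(u)\big)
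\tag{3.4}
$$

with $\psi_E$ analytic and real on the real axis. Indeed, the quotient of $f_E$ by the first two factors has no zeros and is positive at $0$. It therefore has a logarithm that is real on the real axis. If $v$ vanishes in this disc, it does so at $u_0$, where the logarithm vanishes too.

The function $\psi_E$ depends continuously on $E$ in the supremum norm. After decreasing $\eta$, it is uniformly bounded on $\mathcal B$. We now fix $\eta$ and $\gamma$.

Define $F_E\in\mathcal A$ by the right side of (3.4), with $\psi_E$ replaced by its Taylor polynomial of degree $m$. Then $u_E$ is the only zero of $F_E$ in $|u|\le r_2$. If $v$ vanishes in this disc, then $F_E=f_E$ at that point. Hence

$$
q_E=\frac{f_E-F_E}{c}\cdot\frac{a}{y_E^\top a}
$$

belongs to $\mathcal A^n$ and satisfies

$$
f_E-c\,y_E^\top q_E=F_E .
\tag{3.5}
$$

For fixed $m$, the map $E\mapsto q_E$ is continuous and bounded. As $m\to\infty$, we have $q_E\to0$ on $|u|=s$, uniformly in $E$.

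Let $\delta>0$. By Cauchy's estimates we can fix $m$ so that the Taylor coefficients of $q_E$ satisfy

$$
\|q_{E,k}\|_\infty\le\min\{\gamma\delta s^{-k},\ C_mr_2^{-k}\}\qquad(k\ge0,\ E\in\mathcal B)
\tag{3.6}
$$

for some constant $C_m$.

*Step 3: nonnegative weights.* For a positive integer $j_0$, define

$$
s_j=\min\Big\{r_1,\ s+\frac{\max\{j-j_0,0\}}{j_0}\Big\},\qquad Q_k=\frac{\delta}{s_1\cdots s_k},\qquad Q(u)=\sum_{k\ge0}Q_ku^k .
$$

The series has radius of convergence $r_1$. We have $\delta r_1^{-k}\le Q_k\le\delta s^{-k}$, with equality on the right for $k\le j_0$. Since $r_1<r_2$, (3.6) shows that for all large $j_0$,

$$
\|q_{E,k}\|_\infty\le\gamma Q_k\qquad\text{for every }k .
\tag{3.7}
$$

Below, $C$ denotes constants independent of $E,k,\delta,m$ and $j_0$. The Taylor coefficients of $b_E$ satisfy $\|b_{E,j}\|_\infty\le Cr_2^{-j}$. The $k$th coefficient of $Qb_E$ is

$$
Q_k\sum_{j=0}^kb_{E,j}\,s_ks_{k-1}\cdots s_{k-j+1}.
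$$

Consecutive $s_j$ differ by at most $1/j_0$, so $|s_k\cdots s_{k-j+1}-s_k^j|\le j^2r_1^j/j_0$. Each entry of the last sum therefore differs from that of $b_E(s_k)$ by at most

$$
C/j_0+C(r_1/r_2)^k .
$$

Choose $k_0\ge2$, independently of $\delta,m,j_0$, so that the second term is at most $\gamma$ for $k\ge k_0$. Fix $j_0$ so large that the first term is at most $\gamma$ and (3.7) holds. The coefficients of

$$
P_E=q_E+Qb_E=\sum_{k\ge0}P_{E,k}u^k
$$

then satisfy

$$
P_{E,k}\ge\gamma Q_k\mathbf 1\quad(k\ge k_0),\qquad \|P_{E,k}\|_\infty\le CQ_k\le C\delta s^{-k}\quad(k\ge0).
\tag{3.8}
$$

The matrix determinant lemma, together with (3.3) and (3.5), gives

$$
\det\big(N+E-c\,P_Ee_1^\top\big)=f_E-c\,y_E^\top P_E=F_E\qquad(|u|<r_1).
\tag{3.9}
$$

*Step 4: matching the error.* Define

$$
\Psi(E)=\sum_{i}\sum_{\ell\ge k_0}[P_{E,\ell}]_i\,E_{i\ell}+c\sum_{k<k_0}u^kP_{E,k}\,e_1^\top .
$$

By (3.8) and Lemma 3.1, $\Psi(E)$ is analytic and bounded by $C\delta$ on the larger disc $|u|<R$. For small $\delta$, the map $\Psi$ thus sends $\mathcal B$ into itself, and its image is relatively compact by Montel's theorem. It is continuous, because each $P_{E,k}$ is continuous in $E$ and (3.8) provides a summable bound. Schauder's theorem gives $E\in\mathcal B$ with $\Psi(E)=E$.

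For this $E$, set $p_{i\ell}=[P_{E,\ell}]_i$ when $\ell\ge k_0$, and $p_{i\ell}=0$ otherwise. These weights are nonnegative and sum to at most $C\delta$. They satisfy

$$
N+\sum_{i,\ell}p_{i\ell}B_{i\ell}=N+\Psi(E)-c\,P_Ee_1^\top ,
$$

with uniform convergence on $|u|\le r$. By (3.9), the determinant of this matrix is $F_E$.

Now keep only the paths up to a sufficiently large length. By Rouché's theorem, the determinant in (3.2) still has exactly one zero in $|u|\le r$. This zero is $u_1$, since $1$ is an eigenvalue for every graph. Hence, for every nontrivial eigenvalue of the new Jacobian, both roots of (2.3) have modulus below $1/r$. Lemma 2.1(b) completes the proof. ∎

Observability can always be arranged by a small perturbation.

**Lemma 3.3.** *For fixed $\alpha$, every graph is a limit of observable graphs on the same vertices with all off-diagonal weights positive.*

*Proof.* Consider the matrix with rows $e_1^\top J_\alpha^k$, $0\le k<n$. Its kernel is invariant under $J_\alpha$, so it is nonsingular exactly when the graph is observable. Its determinant is a rational function of the weights. It suffices to find one graph where this function is nonzero. Take the path $1,2,\dots,n$. If $L_\alpha(\lambda)x=0$ and $x_1=0$, the rows successively give $x_2=\dots=x_n=0$. ∎

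## 4 Variation of convergence factors on general graphs

Throughout this section, fix $\alpha_*\ge0$ and $0<\varepsilon<1$, and put

$$
\mathcal I=\{\beta\in[0,2/\varepsilon]:|\beta-\alpha_*|\ge\varepsilon\}.
$$

### 4.1 A starting graph with twelve vertices

We need a graph whose nontrivial eigenvalues at $\alpha_*$ can all be moved by light paths, but which has, at every $\beta\in\mathcal I$, an eigenvalue near $1$ that light paths barely affect. We obtain it by making two eigenvalues nearly collide at $\alpha_*$.

Let $t_*=1/(1+2\alpha_*)$ and let $Z$ be large. The *starting graph* consists of the cycle $1,2,\dots,6,1$ with unit weights, together with pendant edges $\{k,k+6\}$ of weights

$$
W_k=\frac Z2-1+\frac{2t_*}{\sqrt3}\cos\frac{2\pi k}3,\qquad 1\le k\le6 .
$$

For any graph containing these twelve vertices, we consider two *modifications*. The first exchanges vertices $2$ and $3$ in the update order. The second adds $1$ to the weight of $\{6,12\}$.

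**Lemma 4.1.** *For all sufficiently large $Z$ there is $\tau_0>2$ such that, with*

$$
S_\beta=\{\lambda:\ 1-\varepsilon<|\lambda|<1,\ g_\beta(\lambda)>1/\tau_0\},
$$

*the starting graph has the following properties.*

*(a) $G_{\alpha_*}(M)<1/\tau_0$.*

*(b) For every $\beta\in\mathcal I$, the matrix $J_\beta$ has an eigenvalue in $S_\beta$. After either modification, $J_{\alpha_*}$ has an eigenvalue in $S_{\alpha_*}$.*

*(c) Let $\lambda_*=(1+\tau_0\alpha_*)/(\tau_0(1+\alpha_*)-1)$. There is a nonzero $x\ge0$ with $x_1=0$ such that $L_{\alpha_*}(\lambda_*)x$ is negative on the support of $x$.*

*Proof.* For $\alpha\in\mathcal I\cup\{\alpha_*\}$, put $t=1/(1+2\alpha)\in(0,1]$ and substitute $\lambda=(z-t)/(z+t)$. With $K=M_{\mathsf U}-M_{\mathsf L}$, we have $\sigma=(z-1)/(z+t)$ and

$$
(z+t)L_\alpha(\lambda)=zH-D-tK,\qquad 4g_\alpha(\lambda)^2=\Big(1-\frac1{\Re z}\Big)^2+\Big(\frac{\Im z}{t\,\Re z}\Big)^2 .
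\tag{4.1}
$$

All estimates below are for $Z\to\infty$ and are uniform in these values of $\alpha$.

Let $H_0$ and $K_0$ be the matrices $H$ and $K$ of the six-cycle alone, and let $\Delta=\operatorname{diag}(2W_k+2-Z)$. Eliminating the pendant vertices from $zH-D-tK$ leaves

$$
Y(z)=zH_0-ZI-\Delta-tK_0-\frac{1-t^2}{z-1}\operatorname{diag}(W_k).
$$

The eigenvalues of $H_0$ are $0,1,1,3,3,4$. Let $h>0$ be one of them, with multiplicity $d$. For bounded $\xi$,

$$
Y(Z/h+\xi)=Z(H_0/h-I)+\Big[\xi H_0-\Delta-tK_0-\frac{h(1-t^2)}2I\Big]+O(Z^{-1}).
$$

Thus $Z^{d-6}\det Y(Z/h+\xi)$ converges locally uniformly to a nonzero constant times the determinant of the bracket compressed to the $h$-eigenspace. This limit is a polynomial of degree $d$ in $\xi$. By Hurwitz's theorem, there are $d$ eigenvalues with $z=Z/h+\xi+o(1)$, where $\xi$ runs through its roots.

For $h=1$, use the orthonormal basis $(e^{\pm \mathrm i\pi k/3}/\sqrt6)_{k=1}^6$. The compression of $\Delta+tK_0$ is

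$$
\frac2{\sqrt3}\begin{pmatrix}\mathrm it&t_*\\ t_*&-\mathrm it\end{pmatrix}.
\tag{4.2}
$$

Here the first diagonal entry for $K_0$ is $\frac{2\mathrm i}{6}(5-1)\sin\frac\pi3$, because five edges of the cycle follow the update order and one opposes it. The two roots are

$$
\xi_\pm=\frac{1-t^2}2\pm\frac2{\sqrt3}\sqrt{t_*^2-t^2}.
$$

For $z=Z+\xi+o(1)$, formula (4.1) gives

$$
4g_\alpha(\lambda)^2=\Big(1-\frac1Z\Big)^2+\frac{\Gamma(\xi)+o(1)}{Z^2},\qquad \Gamma(\xi)=2\Re\xi+\frac{(\Im\xi)^2}{t^2}.
\tag{4.3}
$$

At $t=t_*$, both roots have $\Gamma=\Gamma_*:=1-t_*^2$. Otherwise,

$$
\Gamma(\xi_+)-\Gamma_*=
\begin{cases}
t_*^2-t^2+\dfrac4{\sqrt3}\sqrt{t_*^2-t^2},&t<t_*,\\[2mm]
(t^2-t_*^2)\Big(\dfrac4{3t^2}-1\Big),&t>t_* .
\end{cases}
$$

Since $t\le1$, this difference has a positive minimum over $\mathcal I$.

Now take $t=t_*$ and consider the modifications. The first reverses one edge, which halves the diagonal of (4.2) and gives $\Gamma(\xi_+)=\Gamma_*+2t_*$. The second adds $2e_6e_6^\top$ to $\Delta$, which raises the trace of (4.2) by $2/3$. One root then has $\Gamma\ge\Gamma_*+2/3$.

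Fix $\gamma_0>0$ smaller than all three margins, and define $\tau_0>2$ by

$$
\frac4{\tau_0^2}=\Big(1-\frac1Z\Big)^2+\frac{\Gamma_*+\gamma_0}{Z^2}.
$$

The eigenvalues just found tend to $1$, so (b) follows from (4.3).

For (a), the two eigenvalues with $h=1$ have $g_{\alpha_*}<1/\tau_0$ by (4.3). So do the three with $h\in\{3,4\}$, for which $4g_{\alpha_*}^2=1-2h/Z+O(Z^{-2})$. As $Z\to\infty$, the matrix $J_{\alpha_*}$ tends to a direct sum of six Jacobians of a single edge. Each has eigenvalues $1$ and $a^2$, where $a=\alpha_*/(1+\alpha_*)$. The remaining six nontrivial eigenvalues therefore tend to $a^2$. Since $g_{\alpha_*}(a^2)=a/(1+a^2)<\frac12$ and $\tau_0\to2$, this proves (a).

For (c), the point $\lambda_*$ corresponds to $z=\tau_0/(\tau_0-2)=Z+O(1)$. Set

$$
x_k=(k-1)(7-k),\qquad x_{k+6}=(1-Z^{-2})x_k,\qquad 1\le k\le6 .
$$

For $2\le k\le6$ we have $x_k\ge5$ and $[H_0x]_k=2$. Entry $k$ of $(zH-D-t_*K)x$ is therefore

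$$
Z\big(2-\tfrac12(1+t_*)x_k\big)+O(1)<0 .
$$

Entry $k+6$ is $W_kx_k\big(t_*-1-(z-1)Z^{-2}\big)$, which is also negative. ∎

### 4.2 Separation of convergence factors

**Theorem 4.2.** *For every $\alpha_*\ge0$ and $0<\varepsilon<1$, there is a graph with even integer weights whose population model with equal strengths has the following properties.*

*(a) Every nontrivial eigenvalue of $J_{\alpha_*}$ is at distance less than $\varepsilon$ from $\alpha_*/(1+\alpha_*)$. In particular,*
$$\bar\rho_{\rm async}(\alpha_*)<\frac{\alpha_*}{1+\alpha_*}+\varepsilon .$$

*(b) $\bar\rho_{\rm async}(\alpha)>1-\varepsilon$ for all $\alpha\ge0$ with $|\alpha-\alpha_*|\ge\varepsilon$.*

*(c) $\bar\rho_{\rm sync}(\alpha)>1-\varepsilon$ for all $\alpha\ge0$.*

*(d) If the second and third updates are exchanged, then $\bar\rho_{\rm async}(\alpha_*)>1-\varepsilon$. The same holds if instead one weight is multiplied by a suitable number in $(1,1+\varepsilon)$.*

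*Proof.* Fix $Z>9/\varepsilon$ large enough for Lemma 4.1 and for $W_k>Z/3$ to hold for all $k$. Take $\tau_0$, $x$ and $\lambda_*$ from that lemma. Choose $\lambda_0>\lambda_*$ so that $L_{\alpha_*}(\lambda_0)x$ is still negative on the support of $x$.

For $\alpha=\alpha_*$ and $u\in[1,2)$,

$$
\frac{v(u)}u=\frac{\alpha_*+1/(\tau u)}{1+\alpha_*-u/\tau}
$$

is positive and decreasing in $\tau$. It equals $\lambda_*$ when $\tau=\tau_0$ and $u=1$. We can therefore fix $R>1$ such that, for all $\tau\ge\tau_0$, the radius $R$ is admissible and $v(u)/u\le\lambda_0$ on $[1,R]$. Fix $r\in(1,R)$ and $\theta\in\big(1,\frac{1+r^2}{2r}\big)$, and put $\tau_j=\theta^j\tau_0$.

We construct graphs $M^{(j)}$, $j\ge0$, with the following properties. The vector $x$ is extended by zeros.

1. $G_{\alpha_*}(M^{(j)})<1/\tau_j$.
2. The assertions of Lemma 4.1(b) hold for $M^{(j)}$, with the same sets $S_\beta$.
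3. $L_{\alpha_*}(\lambda_0)x$ is negative on the support of $x$.
4. For $1\le k\le6$, the edge $\{k,k+6\}$ has weight above $Z/3$, and the edges leaving this pair have total weight below $3$.

The starting graph serves as $M^{(0)}$. On a fixed vertex set, all four properties survive small changes of the weights. For property 2, this is Lemma 2.2 applied to $\det L_\beta$.

Suppose $M^{(j)}$ is given, and set $\tau=\tau_j$. By Lemma 3.3 we may assume that $M^{(j)}$ is observable at $\alpha_*$ and that all its off-diagonal weights are positive. Then $L_{\alpha_*}(\lambda_0)x$ is also negative outside the support of $x$. The matrix $L_{\alpha_*}(\lambda)/\lambda$ is entrywise nondecreasing in $\lambda>0$, so $N(u)x<0$ on $[1,R]$. Lemma 3.2 now gives arrays $p$ with $|p|\to0$ and

$$
G_{\alpha_*}(M^{(j)}[p])<1/\tau_{j+1}.
$$

The new edges at old vertices have total weight at most $2|p|$. Hence properties 3 and 4 survive for small $|p|$.

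For property 2, let $\beta\in\mathcal I$ and let $\lambda\in S_\beta$ be an eigenvalue of $J_\beta$ for $M^{(j)}$. Since $g_\beta(\lambda)>1/\tau_0\ge1/\tau$, Lemma 2.1(b) with $r=1$ shows that (2.3) has a root outside the closed unit disc. So $\lambda=v(u)/u$ for some $0<|u|<1$, where $v$ is now taken at the parameter $\beta$.

The attached paths do not depend on this parameter. By Lemma 3.1 with radius $1$, the matrices $B_{i\ell}$ are bounded on $|u|\le1$, uniformly in $i$, $\ell$ and $\beta\in\mathcal I$. The determinant in (3.2) therefore converges uniformly to $\det N$ there as $|p|\to0$. Apply Lemma 2.2 on

$$
U=\{(\beta,u):\ \beta\in\mathcal I,\ 0<|u|<1,\ v(u)/u\in S_\beta\}.
$$

For small $|p|$, the Jacobian $J_\beta$ of $M^{(j)}[p]$ has an eigenvalue in $S_\beta$ for every $\beta\in\mathcal I$. The two modifications commute with attaching paths, so the same argument applies to them at $\beta=\alpha_*$. We may thus take $M^{(j+1)}=M^{(j)}[p]$.

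Stop when $2/\tau_j\le\varepsilon$, and perturb the weights to rational numbers while keeping properties 1–4.

Part (a) follows from property 1 and Lemma 2.1(a). Part (b) follows from property 2 when $\alpha\le2/\varepsilon$, and from (2.2) otherwise. Part (d) follows from property 2, since $1/m_{6,12}<3/Z<\varepsilon$.

For (c), consider the two-dimensional span of the indicator vectors of $\{1,7\}$ and $\{4,10\}$. By property 4, every $y$ in it satisfies $y^\top Hy\le(9/Z)\,y^\top Dy$. By the Courant–Fischer theorem, the second smallest eigenvalue of $D^{-1}H$ is below $\varepsilon$, which gives (c).

Finally, multiply all weights by twice a common denominator. This changes none of the Jacobians. ∎

**Remark 4.3 (optimality).** The constant $\alpha_*/(1+\alpha_*)$ cannot be lowered. More precisely, let a sequence of equal-strength population models satisfy $\bar\rho_{\rm async}(\beta)\to1$ for one fixed $\beta$. Then

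$$
\liminf\bar\rho_{\rm async}(\alpha_*)\ge\frac{\alpha_*}{1+\alpha_*}.
$$

Along subsequences with $n\to\infty$, this is (2.2). Otherwise we may assume that $n$ is fixed and that $D^{-1}M$ converges to a stochastic matrix $P$. All eigenvalues of $J_\beta$ lie in the disc $|\lambda-\frac13|\le\frac23$ [2, Proposition 4.1]. So $1$ is a multiple eigenvalue of $\lim J_\beta$, and it is semisimple because this limit is stochastic. Its eigenspace is $\ker(I-P)$, which does not depend on the parameter. Hence $\bar\rho_{\rm async}(\alpha_*)\to1$.

**Remark 4.4 (perturbation of the data).** By parts (a) and (d), $\bar\rho_{\rm async}(\alpha_*)$ has no modulus of continuity, uniform in $n$, with respect to entrywise relative changes of the outcomes. The approximation question for stochastic block models in [2, Section 5.2] concerns a special class of graphs and is not settled by this example.

## 5 Unweighted and bipartite comparison graphs

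Two reductions transfer Theorem 4.2 to more restricted graphs.

### 5.1 Removing the weights

**Lemma 5.1.** *Let $M$ have integer weights and let $\alpha_*\ge0$, $\varepsilon>0$. There is a graph with weights in $\{0,2\}$ whose Jacobian $J_\alpha$ has, for every $\alpha$, all the eigenvalues of that of $M$. At $\alpha=\alpha_*$, its additional eigenvalues are at distance less than $\varepsilon$ from $\alpha_*/(1+\alpha_*)$. The new graph is bipartite if $M$ is.*

*Proof.* We use the standard point–line incidence graphs. Let $q>\max m_{ij}$ be prime. For $c\in\mathbb F_q$, let $A_c$ be the symmetric $0$–$1$ matrix on $\mathbb F_q^2$ that joins $(x,y)$ to $(x',y')$ when $y+y'-xx'=c$. These matrices have disjoint supports and row sums $q$. Counting common neighbors gives

$$
A_c^2=qI+(\mathbf 1\mathbf 1^\top-I)\otimes\mathbf 1\mathbf 1^\top .
$$

So $A_c$ has norm $\sqrt q$ on vectors with sum zero.

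Replace each vertex by a block of $q^2$ vertices, and update the blocks in the original order. Join blocks $i$ and $j$ by $2\sum_{c=1}^{m_{ij}}A_c$, and denote the new weight and degree matrices by $\widetilde M$ and $\widetilde D$.

The vectors that are constant on blocks form an invariant subspace for $\widetilde D^{-1}\widetilde M_{\mathsf L}$ and $\widetilde D^{-1}\widetilde M_{\mathsf U}$. These matrices act on it as $D^{-1}M_{\mathsf L}$ and $D^{-1}M_{\mathsf U}$. Its orthogonal complement is also invariant, and both matrices have norm $O(q^{-1/2})$ there. For large $q$ the new graph is therefore connected, and its Jacobian on the complement is $\frac{\alpha}{1+\alpha}I+O(q^{-1/2})$. ∎

In particular, parts (a) and (b) of Theorem 4.2 hold for a graph with weights in $\{0,2\}$.

### 5.2 Passing to a bipartite graph

For $k\ge2$, let $C$ be the adjacency matrix of the cycle $1,2,\dots,2k,1$. Let $P$ be the matrix of order $2k$ with $P_{ab}=1/k$ when $a-b$ is odd, and $P_{ab}=0$ otherwise. Given a graph $M$, define

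$$
\widetilde M_k=\tfrac12D\otimes C+M\otimes P ,
$$

with the vertices $(i,a)$ in lexicographic order. This graph is connected, and the parity of $a$ is a bipartition. Put

$$
\varrho(\alpha)=\frac{4\alpha+1}{4\alpha+3},\qquad\alpha'=2\alpha+\tfrac12 ,
$$

so that $\varrho(\alpha)=\alpha'/(1+\alpha')$.

**Lemma 5.2.** *On the set $\{(\alpha,\lambda):\alpha\ge0,\ |\lambda|>\varrho(\alpha)\}$ there are continuous functions $\chi_k$, analytic in $\lambda$, with two properties. The zeros of $\chi_k(\alpha,\cdot)$ are the eigenvalues of $J_\alpha$ for $\widetilde M_k$ in this region, with multiplicities. As $k\to\infty$, the functions $\chi_k$ converge locally uniformly to $\det L_{\alpha'}(\lambda)$ times a function without zeros, where $L_{\alpha'}$ is the matrix (2.1) of $M$.*

*Proof.* The vertex $(i,a)$ has twice the degree of $i$. The matrix (2.1) of $\widetilde M_k$ is therefore $D\otimes B-V\otimes P$, where

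$$
B=2\sigma I-\tfrac12(\lambda C_{\mathsf L}+C_{\mathsf U}),\qquad V=\lambda M_{\mathsf L}+M_{\mathsf U}.
$$

For any graph and any complex vector $y$, we have $|y^{\rm H}M_{\mathsf U}y|\le\frac12y^{\rm H}Dy$. Applied to the cycle, this gives for unit vectors $y$

$$
|y^{\rm H}By|\ge(2\alpha+\tfrac32)|\lambda|-(2\alpha+\tfrac12)>0 .
$$

Thus $B^{-1}$ is locally bounded, uniformly in $k$. Define $\chi_k=\det(I-D^{-1}V\otimes B^{-1}P)$. It has the stated zeros.

Let $f_\pm=((\pm1)^a/\sqrt{2k})_{a=1}^{2k}$, so that $P=f_+f_+^\top-f_-f_-^\top$. The vectors $C_{\mathsf L}f_\pm$ and $C_{\mathsf U}f_\pm$ agree with $\pm f_\pm$ except in their first and last entries. Hence

$$
Bf_\pm=b_\pm f_\pm+O(k^{-1/2}),\qquad b_\pm=2\sigma\mp\frac{1+\lambda}2 .
$$

The numbers $b_\pm$ are nonzero for $|\lambda|>\varrho(\alpha)$, so $B^{-1}f_\pm=f_\pm/b_\pm+O(k^{-1/2})$. Since $P$ has rank two, Sylvester's identity writes $\chi_k$ as a determinant of the fixed order $2n$. It follows that

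$$
\chi_k\to\det(I-D^{-1}V/b_+)\,\det(I+D^{-1}V/b_-).
$$

We have $b_+=(1+\alpha')\lambda-\alpha'$, so the first factor is $\det L_{\alpha'}(\lambda)/\det(b_+D)$.

Suppose the second factor vanishes. Take a null vector $y$ of $b_-D+V$ with $y^{\rm H}Dy=1$, and put $\zeta=y^{\rm H}M_{\mathsf U}y$. Then $|\zeta|\le\frac12$ and

$$
|\lambda|=\left|\frac{2\alpha-\frac12-\zeta}{2\alpha+\frac52+\zeta}\right| .
$$

This Möbius map sends the disc $|\zeta|\le\frac12$ to a disc symmetric about the real axis, so its modulus is largest at one of the points $\zeta=\pm\frac12$. The values there are $|2\alpha-1|/(2\alpha+3)$ and $\alpha/(1+\alpha)$. Both are at most $\varrho(\alpha)$, a contradiction. ∎

**Theorem 5.3.** *For every $\alpha_*\ge0$ and $0<\varepsilon<1$, there are a bipartite graph with weights in $\{0,2\}$ and an update order such that, with equal strengths,*

$$
\bar\rho_{\rm async}(\alpha_*)<\frac{4\alpha_*+1}{4\alpha_*+3}+\varepsilon,\qquad \bar\rho_{\rm async}(\alpha)>1-\varepsilon\quad\text{whenever }|\alpha-\alpha_*|\ge\varepsilon .
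$$

*Proof.* Apply Theorem 4.2 with parameter $2\alpha_*+\frac12$ and a tolerance

$$
\varepsilon'<\min\{\varepsilon,\ 1-\varrho(2/\varepsilon),\ 1-\varrho(\alpha_*)\}.
$$

Form $\widetilde M_k$ from the resulting graph.

At $\alpha=\alpha_*$, the limit in Lemma 5.2 has only the simple zero $1$ in the annulus $\varrho(\alpha_*)+\varepsilon'\le|\lambda|\le2$. By Rouché's theorem, $\chi_k$ has exactly one zero there for large $k$, and this zero is $1$. This gives the first inequality for $\widetilde M_k$.

For each $\alpha\in\mathcal I$, the limit has a zero in $1-\varepsilon'<|\lambda|<1$, and this annulus lies in the region of Lemma 5.2. Lemma 2.2 gives the second inequality for all $\alpha\in\mathcal I$ once $k$ is large. Inequality (2.2) covers $\alpha>2/\varepsilon$.

The weights of $\widetilde M_k$ are rational. Scale them to integers and apply Lemma 5.1. Both inequalities are preserved, because $\alpha_*/(1+\alpha_*)<\varrho(\alpha_*)$. ∎

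For example, there are bipartite data in which every compared pair splits two games, Zermelo's asynchronous factor is below $\frac57+\varepsilon$, and the factor at $\alpha=0$ is above $1-\varepsilon$.

## 6 Conclusion

The optimality of $\alpha=0$ proved in [2] does not extend to general graphs, or to bipartite graphs in a general order, even up to a constant factor in the asymptotic rate. No other fixed parameter can replace it, since any parameter can be made the only fast one up to a prescribed tolerance. These separations require neither model misspecification nor unequal strengths. They also show that the ordering bounds for nonsingular Stieltjes matrices have no dimension-free analogue for the subdominant eigenvalue of Gauss–Seidel on graph Laplacians.

Two questions remain. The first is the smallest number of objects needed for a given separation. Our construction relies on cancellation in highly nonnormal matrices, so the asymptotic factor need not describe the early iterations; see [6] for the general phenomenon. The second is whether the constant $(4\alpha_*+1)/(4\alpha_*+3)$ for bipartite graphs can be lowered to $\alpha_*/(1+\alpha_*)$.
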